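# Stochastic Depth Beyond Linearization: Optimal Gaussian Approximation of the Exact Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Depth (SD) regularizes a residual network by dropping layers at random. Hayou and Ayed (2021) showed, under conditions on the layer sensitivities, that the first-order Taylor term of the resulting noise is asymptotically normal at large depth. We prove a Gaussian limit for the noise itself, with the weights frozen, jointly over neurons, layers and inputs. It holds for every Lipschitz activation, all survival probabilities, and any relation between the width $N$ and the depth $L$. The weights may be trained: we only bound the relative entropy $H$ of their law with respect to the initialization. For $H=O(N)$ the rate is $N^{-1/2}+L^{-1/2}$, and convergence persists for $H=o(N\log^2(N\wedge L))$. Both the rate and this range are optimal. We also compute the limiting variance at initialization, and find that uniform survival probabilities do not maximize it.

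## 1 Introduction

Stochastic Depth (Huang et al., 2016) multiplies each residual block by an independent Bernoulli variable. Hayou and Ayed (2021) proposed that, in deep networks with blocks scaled by $1/\sqrt L$, it acts like Gaussian noise injection. Their Theorem 2 expands one pre-activation, at one input, to first order in the mask, and proves that this linear term is asymptotically normal. It assumes that the survival probabilities stay away from $0$ and $1$, that no layer dominates the linear term, and that its variance converges. It gives no rate, and convergence to a Gaussian process in the input is left open.

The Taylor remainder, however, does not vanish with depth. At fixed width the true noise can be log-normal, and at infinite width its variance differs from that of the linear term by a constant factor. This paper studies the true noise. We make four contributions.

- We bound its distance to a Gaussian field that is independent across neurons and has independent increments in depth (Theorem 1). None of the three conditions above is needed.
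- We deduce a Gaussian process limit in the depth and the input (Corollary 1).
- We show that neither the rate nor the admissible range of entropies can be improved (Theorem 2).
- We compute the exact variance penalty at initialization. At a fixed budget, it increases when survival probability is moved from the uniform mode towards the early layers (Proposition 2).

All proofs are in the Appendix.

## 2 Stochastic Depth networks with trained weights

We use the Stable ResNet studied by Hayou and Ayed. For an input $x\in\mathcal X$, let $y_0(x)=\Psi_0(x,W_0)\in\mathbb R^N$ and
$$
y_l(x;\delta)=y_{l-1}(x;\delta)+\frac{\delta_l}{\sqrt L}\,W_l\,\phi(y_{l-1}(x;\delta)),\qquad 1\le l\le L .
$$
The variables $\delta_l\sim\mathrm{Bernoulli}(p_l)$ are independent of each other and of the weights, and the $p_l\in[0,1]$ are arbitrary. We write $\mathbb E_\delta$ for the average over the mask with the weights frozen, and $\mathbb E$ for the average over everything. On $\mathbb R^N$ we use $\langle u,v\rangle=N^{-1}\sum_iu^iv^i$ and its norm $\|u\|$. The norm $\|\cdot\|_F$ is the ordinary Frobenius norm. We set
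$$
h=1/L,\qquad \varepsilon=N^{-1/2}+L^{-1/2}.
$$

**Assumption 1.** For some $K\ge1$, the activation $\phi$ is $K$-Lipschitz, $|\phi(0)|\le K$, and $\mathbb E\|y_0(x)\|^8\le K^8$ for all $x\in\mathcal X$.

**Distance from initialization.** Let $\nu$ be the He law on $N\times N$ matrices, with independent $\mathcal N(0,2/N)$ entries. The weights may have any joint law for which
$$
H=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W_1,\dots,W_L\mid W_0)\,\big\|\,\nu^{\otimes L}\big)
$$
is finite. We call $R=2\sqrt{H/N}$ the *entropy radius*.

At initialization $R=0$. Adding deterministic matrices $\Delta_l$ to the initial weights gives $R^2=\sum_l\|\Delta_l\|_F^2$. For example, $\Delta_l=\sqrt h\,v\langle u,\cdot\rangle$ with $\|u\|=\|v\|=1$ has $R=1$, and it can move every pre-activation by order one. So bounded $R$ accommodates updates of the size used for feature learning in these networks (Bordelon et al., 2023).

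**Training with weight noise.** Let $W_0\in\mathbb R^{N\times d}$ be initialized with independent $\mathcal N(0,2/d)$ entries. Let $\mathbf W^0,\boldsymbol\xi^1,\boldsymbol\xi^2,\dots$ be independent copies of the initial weights $(W_0,\dots,W_L)$, and consider
$$
\mathbf W^t=\sqrt{1-s_t^2}\;\mathbf W^{t-1}+\mathbf U^t+s_t\boldsymbol\xi^t,\qquad s_t\in(0,1].
$$
The update $\mathbf U^t$ is any function of the earlier iterates and of independent auxiliary variables, such as data, minibatches and training masks.

**Proposition 1 (Entropy radius of trained weights).** The law of $\mathbf W^T$ satisfies
$$
R^2\le\sum_{t=1}^Ts_t^{-2}\,\mathbb E\Big[\tfrac dN\|\mathbf U^t_0\|_F^2+\sum_{l=1}^L\|\mathbf U_l^t\|_F^2\Big].
$$

This covers noisy SGD with weight decay. With $T=1$ and $\mathbf U^1$ the total displacement, it covers any training algorithm followed by one random perturbation of the weights.

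## 3 Regularization effect of Stochastic Depth without linearization

### 3.1 The exact noise is asymptotically Gaussian

Write $\varphi_l(x)=\phi(y_l(x;\delta))$ and $\bar\varphi_l(x)=\mathbb E_\delta\varphi_l(x)$. The noise created by SD is
$$
\gamma_l(x)=y_l(x;\delta)-\mathbb E_\delta\,y_l(x;\delta).
$$
Its covariance is described by the following kernel, which is a function of the weights:
$$
V_l(x,x')=\frac2L\sum_{k=1}^l\Big(p_k\,\mathbb E_\delta\langle\varphi_{k-1}(x),\varphi_{k-1}(x')\rangle-p_k^2\,\langle\bar\varphi_{k-1}(x),\bar\varphi_{k-1}(x')\rangle\Big).
$$

A general law of the weights can single out a few neurons. We therefore label the neurons by a uniform random permutation $\sigma$ of $[N]$, independent of the weights and the mask. If the law of $(y_0,W_1,\dots,W_L)$ is invariant under relabelling the neurons, $\sigma$ can be replaced by the identity.

Take any finite family of neurons $i_a$, layers $l_a$, inputs $x_a$ and real frequencies $\omega_a$. Set $\Omega=\sum_a|\omega_a|$ and
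$$
\mathrm{Err}(\omega)=\Big|\,\mathbb E_\delta\exp\Big(\mathrm i\sum_a\omega_a\gamma_{l_a}^{\sigma(i_a)}(x_a)\Big)-\exp\Big(-\frac12\sum_{a,b:\,i_a=i_b}\omega_a\omega_bV_{l_a\wedge l_b}(x_a,x_b)\Big)\Big|.
$$

**Theorem 1 (Gaussian approximation of the exact noise).** Under Assumption 1 there is a constant $C$, depending only on $K$, such that the following holds for all $N$, $L$, all such families, and all $\beta\in(0,1)$. With probability at least $1-\beta$ over the weights and $\sigma$,
$$
\mathrm{Err}(\omega)\le\frac C\beta\,e^{CR/\sqrt\beta}\,(\Omega^2+\Omega^3)\Big(\frac1{\sqrt N}+\frac1{\sqrt L}\Big).\tag{1}
$$

For bounded $\Omega$, the error is thus $O_P(\varepsilon)$ when $H=O(N)$. It is at most $\varepsilon^{1-o(1)}$ in probability when $H=o(N\log^2(N\wedge L))$.

On any fixed number of typical neurons, SD therefore behaves like the mean trajectory plus independent Gaussian injections, one per layer and neuron, with covariance $V_l-V_{l-1}$. The injections are isotropic, although all neurons of a layer share a single mask variable.

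**Corollary 1 (Gaussian process limit).** Assume in addition that $\mathcal X\subset\mathbb R^d$ is compact and that $\mathbb E\|y_0(x)-y_0(x')\|^8\le K^8|x-x'|^8$. Fix $m\ge1$ and a probability measure $\mu$ on $[0,1]\times\mathcal X$. Consider two laws on $L^2(\mu;\mathbb R^m)$:

- the law under the mask of $(\alpha,x)\mapsto\big(\gamma^{\sigma(i)}_{\lfloor\alpha L\rfloor}(x)\big)_{i\le m}$;
- the law of $m$ independent centred Gaussian processes with covariance $V_{\lfloor(\alpha\wedge\alpha')L\rfloor}(x,x')$.

If $N,L\to\infty$ in any manner and $R$ stays bounded, their bounded-Lipschitz distance tends to zero in probability.

**Idea of the proof.** The entropy bound lets us write each $W_l$ as a fresh Gaussian matrix plus a small perturbation that does not depend on later layers. We then show that the matrix of single-mask flips of a smoothed network has Schatten 4-norm $O(\sqrt\varepsilon)$. After averaging over $\sigma$, each leading error in the characteristic function is a product of two quantities of this size. This gives the rate $\varepsilon$ even for ReLU, where smoothing alone costs $L^{-1/4}$.

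### 3.2 Optimality of the rate and of the entropy range

**Theorem 2 (Optimality).** Let $\phi=\mathrm{ReLU}$ and $p_l=1/2$ for all $l$. There is an absolute constant $c>0$ with the following properties.

1. Let $y_0=(1,\dots,1)$ and $R=0$. For all $N\ge2$ and $L\ge1$,
$$
\mathbb P\big(|\mathrm{Cov}_\delta(y_L^1,y_L^2)|\ge c\,\varepsilon\big)\ge c .
$$
Consequently, $\varepsilon$ cannot be replaced by $o(\varepsilon)$ in (1), along any sequence of such $(N,L)$.

2. Let $L\to\infty$ and $N/L\to\infty$, and fix $\kappa>0$. There are an embedding with $\|y_0\|=1$ and laws of the weights with $R\le\kappa\log L$ such that $\psi(t)=\mathbb E_\delta\exp(\mathrm it\gamma_L^{\sigma(1)})$ satisfies
$$
|\psi(1)|\ge|\psi(1/2)|+c
$$
with probability bounded away from zero for large $L$.

The modulus of a Gaussian characteristic function is nonincreasing on $[0,\infty)$. Part 2 therefore rules out approximation by any Gaussian law. In particular, the condition $H=o(N\log^2(N\wedge L))$ cannot be relaxed to a small constant multiple of $N\log^2(N\wedge L)$.

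**Depth alone is not enough.** Take $N=1$, $y_0=1$, ReLU, $p_l=1/2$ and He weights. With probability tending to one, $\log y_L=\sum_l\delta_l\log(1+W_l/\sqrt L)$ for every mask. Given the weights, the terms are independent and uniformly small, and their total variance tends to $1/2$. So $y_L$ is asymptotically log-normal, although its linearization in the mask is asymptotically normal.

## 4 The exact penalty at initialization

For the quadratic loss, the SD objective equals the loss of the mean prediction plus the variance of the output under the mask. For an independent linear readout with i.i.d. centred entries, the expectation of this penalty is proportional to $\mathbb E\|\gamma_L(x)\|^2$.

Theorem 1 of Hayou and Ayed shows that the variance of the *linearized* output is maximized, at a fixed budget $\sum_lp_l$, by the uniform mode. The exact variance behaves differently. Let
$$
f(c)=\tfrac1\pi\big(\sqrt{1-c^2}+c\arcsin c\big)+\tfrac c2 .
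$$

**Proposition 2 (The uniform mode is not maximal).** Let $\phi=\mathrm{ReLU}$ and $R=0$, and let $y_0(x)$ have i.i.d. $\mathcal N(0,q_0)$ coordinates with $q_0>0$. Let $p_l=p(l/L)$ for a continuous $p:[0,1]\to[0,1]$. Then $\mathbb E\|\gamma_L(x)\|^2=\mathbb EV_L(x,x)$, and
$$
\lim_{L\to\infty}\lim_{N\to\infty}\mathbb EV_L(x,x)=v[p]:=q_0\,e^{\int_0^1p}\,(1-c(1)),
$$
where $c'=p^2f(c)-pc$ and $c(0)=1$. Moreover, for every constant $\bar p\in(0,1)$ and every continuous nonincreasing $g\not\equiv0$ with $\int_0^1g=0$,
$$
\frac{d}{ds}\,v[\bar p+sg]\Big|_{s=0}>0 .
$$

So a small step from the uniform mode towards the linearly decreasing mode of Huang et al., at the same budget, increases the penalty.

The formula also measures the Taylor remainder. Since $f(c)\ge c$, we have $v[\bar p]\le q_0(e^{\bar p}-e^{\bar p^2})$. The linearized computation of Hayou and Ayed gives the strictly larger value $e\,q_0\,\bar p(1-\bar p)$. At $\bar p=1/2$ these two expressions are about $0.36\,q_0$ and $0.68\,q_0$.

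## 5 Related work

The closest result is Theorem 2 of Hayou and Ayed (2021), described in Section 1. Sicking et al. (2020) obtain a Gaussian limit with frozen weights for Dropout in wide, untrained networks of fixed depth. Sun et al. (2018) interpret noisy ResNets through stochastic modified equations. Maass and Chizat (2026) analyse training with Dropout and SD in scalings where the forward noise vanishes. They point out that this noise survives in the diffusive scaling, which is the one treated here. Fernandez Sarmiento (2026) studies Dropout schedules at a fixed budget through mean-field correlation maps.

For networks without masks, Hayou and Yang (2023) prove a Gaussian limit over the random initial weights at rate $N^{-1/2}+L^{-1/2}$. Zhang and Hayou (2026) study the joint limit during training for linear networks. Our question is different, since the weights are frozen and only the $L$ mask variables are random.

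Two ideas in the proof are borrowed. The layer-by-layer coupling is the tensorization argument of Talagrand (1996), an instance of causal transport (Backhoff et al., 2017). The principle that concentrated norms and small overlaps make random projections Gaussian goes back to Sudakov (1978) and Diaconis and Freedman (1984); see Reeves (2017) and Wee and Tatikonda (2023) for quantitative forms. In those works the projection is independent of the projected vector. Here the same weights produce both, and the concentration must be proved uniformly in depth.

## 6 Limitations and extensions

Theorem 2 shows that some restriction on the weights is necessary. Ours is a bound on their entropy, which we verify only for training with weight noise or a final perturbation. If the total displacement has bounded mean square in the norm of Proposition 1, the perturbation may vanish, provided $s_1\log(N\wedge L)\to\infty$. We do not prove the result for entirely noiseless SGD.

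The rate is optimal for the bound (1) on characteristic functions, and the lower bound comes from small frequencies. We do not claim this rate in Wasserstein or Kolmogorov distance. Finally, our results concern typical hidden neurons. Trained readouts and gradient noise require further work.

# Appendix

## A0 Signal propagation under an entropy bound

### A0.1 A layer-by-layer coupling

**Lemma A1.** The weights can be realized on a space with a filtration $(\mathcal F_l)_{l\ge0}$ and matrices $G_l\sim\nu$ such that $W_l$ and $G_l$ are $\mathcal F_l$-measurable, $G_l$ is independent of $\mathcal F_{l-1}$, and $\mathbb E\sum_{l\ge1}\|W_l-G_l\|_F^2\le R^2$.

*Proof.* Talagrand's (1996) inequality states that any law $\rho$ can be coupled with $\mathcal N(0,s^2I)$ at mean squared distance at most $2s^2\,\mathrm{KL}(\rho\,\|\,\mathcal N(0,s^2I))$. Let $W_0$ generate $\mathcal F_0$. Given $\mathcal F_{l-1}$, draw $(W_l,G_l)$ from a measurably chosen optimal coupling of $\mathrm{Law}(W_l\mid W_0,\dots,W_{l-1})$ and $\nu$, and add this pair to the filtration. The conditional law of $G_l$ is always $\nu$, which gives independence. By the chain rule for relative entropy, the total cost is at most $4H/N=R^2$. ∎

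Fix $r>0$ and put
$$
\Delta_l=(W_l-G_l)\,\mathbf 1\Big\{\sum_{k\le l}\|W_k-G_k\|_F^2\le r^2\Big\}.
$$
By Markov's inequality, $W_l=G_l+\Delta_l$ for all $l$, except with probability at most $R^2/r^2$. If $R=0$, take $r=0$ and $\Delta_l=0$.

*Until the end of Section A1.3 we replace $W_l$ by $G_l+\Delta_l$, except in the proof of Proposition 1.* With $\lambda_l=\sqrt h\,\|\Delta_l\|_F$, we have
$$
\sum_l\|\Delta_l\|_F^2\le r^2,\qquad\sum_l\lambda_l\le r .
$$
The letter $C$ denotes constants depending only on $K$, and $A\lesssim B$ means $A\le Ce^{Cr}B$. For a random scalar or vector, $|X|_q=(\mathbb E\|X\|^q)^{1/q}$.

### A0.2 Stability

If $v_k$ is $\mathcal F_{k-1}$-measurable, then given $\mathcal F_{k-1}$ the coordinates of $G_kv_k$ are i.i.d. $\mathcal N(0,2\|v_k\|^2)$.

For a real martingale started at zero with increments $\eta_k$, the Burkholder–Rosenthal inequality (Burkholder, 1973) bounds the eighth moment of its maximum by
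$$
C\,\mathbb E\Big(\sum_k\mathbb E[\eta_k^2\mid\mathcal F_{k-1}]\Big)^4+C\sum_k\mathbb E\eta_k^8 .
$$
For conditionally Gaussian increments, the first term controls the second. Hence $M_l=\sqrt h\sum_{k\le l}G_kv_k$ satisfies, for every coordinate $i$,
$$
\big|\max_{k\le l}|M_k^i|\big|_8+\big|\max_{k\le l}\|M_k\|\big|_8\le C\,\Big|\Big(h\sum_{k\le l}\|v_k\|^2\Big)^{1/2}\Big|_8 .\tag{A1}
$$
The bound on the norm follows from the bound on the coordinates by Jensen's inequality.

Comparison with $\int_0^\infty e^{-bt}dt$ also gives, for $t_k\ge0$ and $b>0$,
$$
\sum_{k\le l}t_k\,e^{-b(t_k+\dots+t_l)}\le1/b .\tag{A2}
$$

**Lemma A2.** Let $u_l=u_0+\sqrt h\sum_{k\le l}W_kv_k$, where $u_0$ is $\mathcal F_0$-measurable and $v_k$ is $\mathcal F_{k-1}$-measurable. Suppose that $\|v_k\|\le K\|u_{k-1}\|+g_k$ for nonnegative random variables $g_k$. Then
$$
\big|\max_l\|u_l\|\big|_8\lesssim|u_0|_8+|g|_8,\qquad\text{where } g=\Big(h\sum_kg_k^2\Big)^{1/2}.
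$$

*Proof.* Set
$$
w_l=\exp\Big(-2K\sum_{k\le l}\lambda_k\Big),\qquad Y_l=\max_{k\le l}w_k\|u_k\|,\qquad M_l=\sqrt h\sum_{k\le l}w_{k-1}G_kv_k .
$$
Since $w$ is nonincreasing, summation by parts gives $w_l\|\sqrt h\sum_{k\le l}G_kv_k\|\le2\max_{k\le l}\|M_k\|$. By Cauchy–Schwarz and (A2),
$$
w_l\Big\|\sqrt h\sum_{k\le l}\Delta_kv_k\Big\|\le rg+KY_l\sum_{k\le l}\lambda_k\frac{w_l}{w_{k-1}}\le rg+\frac{Y_l}2 .
$$
Thus $Y_l\le2\|u_0\|+2rg+4\max_{k\le l}\|M_k\|$. The vector $w_{k-1}v_k$ is $\mathcal F_{k-1}$-measurable and has norm at most $KY_{k-1}+g_k$. So (A1) and Minkowski's inequality give
$$
|Y_l|_8^2\le C(1+r)^2\big(|u_0|_8+|g|_8\big)^2+Ch\sum_{k\le l}|Y_{k-1}|_8^2 .
$$
The discrete Gronwall lemma and $w_L\ge e^{-2Kr}$ finish the proof. ∎

### A0.3 A seminorm for functions of the mask

Let $F$ be a function of the mask with values in a finite-dimensional real Hilbert space. Let $D_jF(\delta)=F(\delta^{(j)})-F(\delta)$, where $\delta^{(j)}$ is $\delta$ with coordinate $j$ flipped. Let $DF$ be the operator on Euclidean $\mathbb R^L$ with columns $D_jF$.

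We write $\|\cdot\|_{S_q}$ for the $\ell^q$ norm of the singular values, so that $\|\cdot\|_{\rm op}\le\|\cdot\|_{S_4}\le\|\cdot\|_{S_2}$. Adjoints and singular values refer to our normalized inner product on $\mathbb R^N$. For instance, an $N\times L$ matrix $A$ has $\|A\|_{S_2}^2=N^{-1}\sum_{i,j}(A^{ij})^2$, and $\|\Delta_kA\|_{S_2}\le\|\Delta_k\|_F\|A\|_{\rm op}$.

On the $L^2$ space of scalar functions of the mask, define the operator $T_F\,\zeta=\mathbb E_\delta[\zeta\,(F-\mathbb E_\delta F)]$. Then $[F]:=\|T_F\|_{S_4}$ is a seminorm, which for scalar $F$ is the standard deviation. It satisfies
$$
[F]^2\le\mathbb E_\delta\|F\|^2,\qquad[F]^2\le\mathbb E_\delta\|DF\|_{S_4}^2,\qquad\|\mathrm{Cov}_\delta(F,F')\|_{S_2}\le[F]\,[F'].\tag{A3}
$$

The first bound follows from $\|T_F\|_{S_4}\le\|T_F\|_{S_2}$. For the second, the Efron–Stein inequality (Boucheron et al., 2013) gives $\mathrm{Var}_\delta\,\zeta\le\sum_j\mathbb E_\delta(D_j\zeta)^2$ for scalar $\zeta$. Applied to every linear functional of $F$, it yields $T_FT_F^*\preceq\mathbb E_\delta[DF(DF)^*]$. Now take $S_2$ norms, which are monotone on positive operators. The third bound is Hölder's inequality for $\mathrm{Cov}_\delta(F,F')=T_FT_{F'}^*$.

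### A0.4 The main estimate

Let $\chi_l(x)=\delta_l\varphi_{l-1}(x)-p_l\bar\varphi_{l-1}(x)$. Then
$$
\gamma_l=Z_l+E_l,\qquad Z_l=\sqrt h\sum_{k\le l}G_k\chi_k,\qquad E_l=\sqrt h\sum_{k\le l}\Delta_k\chi_k,
$$
and $V_l(x,x')=2h\sum_{k\le l}\mathbb E_\delta\langle\chi_k(x),\chi_k(x')\rangle$. Let $\Gamma_l(x,x')$ be the average of $\langle\chi_l(x),\chi_l(x')\rangle$ over $\delta_l$ alone.

For the family in Theorem 1, put
$$
S_l=\sum_a\omega_aZ_{l\wedge l_a}^{\sigma(i_a)}(x_a),\qquad U_l=e^{\mathrm iS_l}.
$$
In the seminorm $[U_l]$, we regard $U_l$ as an element of the real Hilbert space of complex functions of $\sigma$, with squared norm $\mathbb E_\sigma|\cdot|^2$. For each $i$, the map $u\mapsto(u^{\sigma(i)})_\sigma$ embeds $\mathbb R^N$ isometrically in this space.

**Lemma A3.** For all $x,x'$ we have $\big|\max_l\|\varphi_l(x)\|\big|_8\lesssim1$. For all $l$,
$$
\big|[\varphi_l(x)]\big|_4+\big|[Z_l(x)]\big|_4+\big|[\Gamma_l(x,x')]\big|_2\lesssim\sqrt\varepsilon,\qquad\big|[U_l]\big|_4\lesssim\Omega\sqrt\varepsilon+\Omega^2\sqrt h .
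$$

*Proof.* In Steps 1–3 we fix the input and the mask. The bounds are uniform in both, so they also hold for a random mask.

**Step 1: smoothing.** Let $\tau=h^{1/4}\le\sqrt\varepsilon$ and $\tilde\phi(z)=\frac1{2\tau}\int_{z-\tau}^{z+\tau}\phi$. Then $|\tilde\phi-\phi|\le K\tau$, $|\tilde\phi'|\le K$, and $\tilde\phi'$ is $(K/\tau)$-Lipschitz. A tilde refers to the network with activation $\tilde\phi$ and the same weights, mask and $y_0$. Let $\varphi^*=\max_l\|\tilde\varphi_l\|$.

Apply Lemma A2 to $y$ and $\tilde y$ with $g_k=2K$, to $y-\tilde y$ with $g_k=K\tau$, and to $D_j\tilde y$ with $g_k=\mathbf 1_{k=j}\,\varphi^*$. This gives
$$
\big|\max_l\|\varphi_l\|\big|_8+|\varphi^*|_8\lesssim1,\qquad\big|\max_l\|\varphi_l-\tilde\varphi_l\|\big|_8\lesssim\tau,\qquad\big|\max_l\|D_j\tilde\varphi_l\|\big|_8\lesssim\sqrt h .\tag{A4}
$$
By (A1), we also have $|Z_l-\tilde Z_l|_8\lesssim\tau$.

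**Step 2: the Gaussian part of the flips.** Since $\tilde\varphi_{k-1}$ depends only on $\delta_1,\dots,\delta_{k-1}$,
$$
A_k:=D(\delta_k\tilde\varphi_{k-1})=B_k+\delta_kD\tilde\varphi_{k-1},
$$
where $B_k$ has $k$-th column $(1-2\delta_k)\tilde\varphi_{k-1}$ and all other columns zero. The matrix $A_k$ is $\mathcal F_{k-1}$-measurable. We have $D\tilde y_l=P_l+Q_l$, with
$$
P_l=D\tilde Z_l=\sqrt h\sum_{k\le l}G_kA_k,\qquad Q_l=\sqrt h\sum_{k\le l}\Delta_kA_k .
$$
The $j$-th columns $A_{k,j}$ satisfy $h\sum_k\|A_{k,j}\|^2\le h(\varphi^*)^2+\max_l\|D_j\tilde\varphi_l\|^2$. So (A1) and (A4) give $\big|\max_l|P_l^{ij}|\big|_8\lesssim\sqrt h$ for every entry. Define
$$
\Xi=\Big(N^{-1}\sum_{i,j}\max_l|P_l^{ij}|^4\Big)^{1/2}.
$$
There are $L=1/h$ columns, so Minkowski's inequality yields
$$
|\Xi|_4\lesssim\sqrt h,\qquad\big|\|P_l\|_{S_2}\big|_4+\big|\|A_l\|_{S_2}\big|_4\lesssim1 .\tag{A5}
$$

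The $L\times L$ matrices $\mathcal M_l=P_l^*P_l-2h\sum_{k\le l}A_k^*A_k$ form a martingale, with increments
$$
\sqrt h\,\big(P_{l-1}^*G_lA_l+(G_lA_l)^*P_{l-1}\big)+h\big((G_lA_l)^*G_lA_l-2A_l^*A_l\big).
$$
For deterministic vectors $u,v$,
$$
\mathrm{Var}\langle u,G_lv\rangle=\tfrac2N\|u\|^2\|v\|^2,\qquad\mathrm{Var}\langle G_lu,G_lv\rangle\le\tfrac8N\|u\|^2\|v\|^2 .
$$
Summing over the entries and using (A5),
$$
\mathbb E\|\mathcal M_l-\mathcal M_{l-1}\|_F^2\le\frac CN\,\mathbb E\Big[h\|P_{l-1}\|_{S_2}^2\|A_l\|_{S_2}^2+h^2\|A_l\|_{S_2}^4\Big]\lesssim\frac hN .
$$
By Doob's inequality, $\Theta=\max_l\|\mathcal M_l\|_F$ satisfies $|\Theta|_2\lesssim N^{-1/2}$.

**Step 3: closing the estimate.** Let $X_l=\|D\tilde\varphi_l\|_{S_4}$, so $X_0=0$. We have
$$
A_k^*A_k\preceq2B_k^*B_k+2(D\tilde\varphi_{k-1})^*D\tilde\varphi_{k-1}.
$$
The matrix $\sum_kB_k^*B_k$ is diagonal, with Frobenius norm at most $\sqrt L\,(\varphi^*)^2$. Hence
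$$
\|P_l\|_{S_4}^2=\|P_l^*P_l\|_F\le\Theta+4\sqrt h\,(\varphi^*)^2+4h\sum_{k\le l}X_{k-1}^2 .\tag{A6}
$$
The matrices $\Delta_kB_k$ occupy different columns, so
$$
\|Q_l\|_{S_2}\le\sqrt h\,r\varphi^*+\sum_{k\le l}\lambda_kX_{k-1}.
$$
Entry by entry,
$$
\big|D_j\tilde\varphi_l^i-\tilde\phi'(\tilde y_l^i)P_l^{ij}\big|\le K|Q_l^{ij}|+\frac K{2\tau}(P_l^{ij})^2 .
$$
The factor $\tilde\phi'(\tilde y_l^i)$ does not depend on $j$, so it acts on $P_l$ as a diagonal matrix of operator norm at most $K$. Therefore $X_l\le K\|P_l\|_{S_4}+K\|Q_l\|_{S_2}+K\Xi/\tau$. Combining these bounds,
$$
X_l\le J+C\Big(h\sum_{k\le l}X_{k-1}^2\Big)^{1/2}+C\sum_{k\le l}\lambda_kX_{k-1},
$$
where $J=C\big(\sqrt\Theta+(\tau+r\sqrt h)\varphi^*+\Xi/\tau\big)$. By Steps 1 and 2, $|J|_4\lesssim N^{-1/4}+\tau\lesssim\sqrt\varepsilon$.

For $b>0$, let $Y=\max_lX_l\exp\big(-b\sum_{k\le l}(\lambda_k+h)\big)$. By (A2), $Y\le J+CY/\sqrt{2b}+CY/b$. Choosing $b$ large in terms of $K$ gives $Y\le2J$, and so $\max_lX_l\le2e^{b(r+1)}J$. With (A6), we obtain
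$$
\big|\|D\tilde\varphi_l\|_{S_4}\big|_4+\big|\|P_l\|_{S_4}\big|_4\lesssim\sqrt\varepsilon .\tag{A7}
$$

**Step 4: return to the original network.** We use $[F]\le[F-\tilde F]+[\tilde F]$. The first bound of (A3) controls the first term, and the second bound controls the second. For $\varphi_l$ and $Z_l$, the claim then follows from Step 1 and (A7).

Up to a term independent of the mask, $\Gamma_l(x,x')$ equals $p_l\langle u,v\rangle$, where $u=\varphi_{l-1}(x)-p_l\bar\varphi_{l-1}(x)$ and $v$ is the same vector at $x'$. By (A4), $|\langle u,v\rangle-\langle\tilde u,\tilde v\rangle|_2\lesssim\tau$. Expanding the difference of a product gives
$$
\sum_j\big(D_j\langle\tilde u,\tilde v\rangle\big)^2\le3\|D\tilde u\|_{\rm op}^2\|\tilde v\|^2+3\|\tilde u\|^2\|D\tilde v\|_{\rm op}^2+3\sum_j\|D_j\tilde u\|^2\|D_j\tilde v\|^2 .
$$
By (A4) and (A7), the expectation of the right side is $\lesssim\varepsilon+h\lesssim\varepsilon$. This proves the claim for $\Gamma_l$.

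Finally, $\|U_l-\tilde U_l\|\le\sum_a|\omega_a|\,\|(Z-\tilde Z)_{l\wedge l_a}(x_a)\|$, whose $L^4$ norm is $\lesssim\Omega\tau$. For each $\sigma$,
$$
|D_j\tilde U_l-\mathrm i\tilde U_lD_j\tilde S_l|\le(D_j\tilde S_l)^2\le\Omega\sum_a|\omega_a|\big(P_{l\wedge l_a}^{\sigma(i_a)j}(x_a)\big)^2 .
$$
Multiplication by $\mathrm i\tilde U_l$ is an isometry. Hence
$$
\|D\tilde U_l\|_{S_4}\le\sum_a|\omega_a|\big(\|P_{l\wedge l_a}(x_a)\|_{S_4}+\Omega\,\Xi(x_a)\big),
$$
and (A5) and (A7) finish the proof. ∎

## A1 Proofs

### A1.1 Proof of Proposition 1

Compare the training chain with the chain in which all $\mathbf U^t$ vanish. The second chain preserves the initial Gaussian law. Given the past and the auxiliary variables, the two transitions at step $t$ are Gaussian with equal covariance, and their means differ by $\mathbf U^t$. Their relative entropy is
$$
\frac1{4s_t^2}\Big(d\,\|\mathbf U_0^t\|_F^2+N\sum_{l\ge1}\|\mathbf U_l^t\|_F^2\Big).
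$$
By the chain rule and the data processing inequality, the expected sum of these terms bounds the relative entropy of $\mathbf W^T$ with respect to the initial law. By the chain rule again, this relative entropy is at least $H$. ∎

### A1.2 Proof of Theorem 1

It suffices to prove, for the truncated weights $G_l+\Delta_l$, that
$$
\mathbb E\,\mathrm{Err}(\omega)\lesssim(\Omega^2+\Omega^3)\,\varepsilon .\tag{A8}
$$
Indeed, with $r=R\sqrt{2/\beta}$ the truncation changes the weights with probability at most $\beta/2$. Markov's inequality at level $\beta/2$ then gives (1).

Since $\mathrm{Err}\le2$, we may assume $\Omega^3\varepsilon\le2$. As $\varepsilon\le2$, this implies $\Omega\sqrt\varepsilon\le2$. Lemma A3 then gives $\big|[U_l]\big|_4\lesssim\Omega\sqrt\varepsilon$.

**A recursion for the characteristic function.** Fix $\sigma$ and the mask. Given $\mathcal F_{l-1}$, the increment
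$$
S_l-S_{l-1}=\sqrt h\sum_{a:\,l_a\ge l}\omega_a\big(G_l\chi_l(x_a)\big)^{\sigma(i_a)}
$$
is centred Gaussian with variance $2h\Sigma_l$, where
$$
\Sigma_l=\sum_{a,b:\ i_a=i_b,\ l_a\wedge l_b\ge l}\omega_a\omega_b\langle\chi_l(x_a),\chi_l(x_b)\rangle\ge0 .
$$
The variable $\Sigma_l$ does not depend on $\sigma$, and $|\Sigma_l|_2\lesssim\Omega^2$.

Let $\psi_l=\mathbb E_\delta U_l$ and $\rho_l=\exp(-h\,\mathbb E_\delta\Sigma_l)$. Then $\rho_l\in(0,1]$ is $\mathcal F_{l-1}$-measurable, and $\prod_l\rho_l$ is the Gaussian term in $\mathrm{Err}(\omega)$. We have $\psi_0=1$ and $\psi_l=\rho_l\psi_{l-1}+b_l+\eta_l$, where
$$
b_l=\mathbb E_\delta\big[U_{l-1}(e^{-h\Sigma_l}-\rho_l)\big],\qquad\eta_l=\psi_l-\mathbb E[\psi_l\mid\mathcal F_{l-1},\sigma].
$$
The solution of $M_l=\rho_lM_{l-1}+\eta_l$ with $M_0=0$ satisfies $|M_l|_2^2\le|M_{l-1}|_2^2+|\eta_l|_2^2$, by orthogonality. Therefore
$$
\mathbb E\Big|\psi_L-\prod_l\rho_l\Big|\le\sum_l\mathbb E|b_l|+\Big(\sum_l|\eta_l|_2^2\Big)^{1/2}.\tag{A9}
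$$

**The terms $b_l$.** Use $|e^{-s}-1+s|\le s^2/2$ for $s\ge0$, and the fact that $U_{l-1}$ does not involve $\delta_l$. This gives
$$
|b_l|\le h\sum_{a,b}|\omega_a\omega_b|\,\big|\mathrm{Cov}_\delta\big(U_{l-1},\Gamma_l(x_a,x_b)\big)\big|+h^2\,\mathbb E_\delta\Sigma_l^2 .
$$
By (A3), the root mean square over $\sigma$ of each covariance is at most $[U_{l-1}][\Gamma_l(x_a,x_b)]$. Lemma A3 gives
$$
\mathbb E|b_l|\lesssim h\Omega^3\varepsilon+h^2\Omega^4\lesssim h\Omega^3\varepsilon,
$$
where we used $h\Omega\le\varepsilon^2\Omega\le C\varepsilon$.

**The terms $\eta_l$.** We have $|\eta_l|_2\le|\psi_l-\psi_{l-1}|_2$. Also $\mathbb E_\delta[U_{l-1}\chi_l]=p_l\,\mathrm{Cov}_\delta(U_{l-1},\varphi_{l-1})$. Expanding the exponential, $\psi_l-\psi_{l-1}$ equals
$$
\mathrm i\sqrt h\,p_l\sum_{a:\,l_a\ge l}\omega_a\Big(G_l\,\mathrm{Cov}_\delta\big(U_{l-1},\varphi_{l-1}(x_a)\big)\Big)^{\sigma(i_a)}
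$$
plus a remainder of modulus at most $\frac12\mathbb E_\delta(S_l-S_{l-1})^2$. The remainder has $L^2$ norm $\lesssim h\Omega^2$. By (A3), for all $k,l,x$,
$$
\mathbb E_\sigma\big\|\mathrm{Cov}_\delta(U_l,\varphi_k(x))\big\|^2\le[U_l]^2\,[\varphi_k(x)]^2 .\tag{A10}
$$
Since $G_l$ is independent of $(\mathcal F_{l-1},\sigma)$, Lemma A3 shows that the main term has $L^2$ norm $\lesssim\sqrt h\,\Omega^2\varepsilon$. Thus $|\eta_l|_2\lesssim\sqrt h\,\Omega^2\varepsilon$, and the right side of (A9) is $\lesssim(\Omega^2+\Omega^3)\varepsilon$.

**The contribution of training.** Split $E_l=E_l'+E_l''$, where
$$
E_l'=\sqrt h\sum_{k\le l}(\delta_k-p_k)\Delta_k\varphi_{k-1},\qquad E_l''=\sqrt h\sum_{k\le l}p_k\Delta_k(\varphi_{k-1}-\bar\varphi_{k-1}).
$$
Let $\mathcal E'=\sum_a\omega_a(E'_{l_a}(x_a))^{\sigma(i_a)}$, and define $\mathcal E''$ in the same way. Both have zero mean under the mask. The exact characteristic function is $\mathbb E_\delta[U_Le^{\mathrm i(\mathcal E'+\mathcal E'')}]$, which differs from $\psi_L$ by at most
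$$
\big|\mathbb E_\delta[(U_L-1)\mathcal E']\big|+\big|\mathrm{Cov}_\delta(U_L,\mathcal E'')\big|+\mathbb E_\delta(\mathcal E')^2+\mathbb E_\delta(\mathcal E'')^2 .\tag{A11}
$$

With the weights frozen, the summands of $E_l'$ are orthogonal under the mask. Hence $\mathbb E_\delta\|E_l'\|^2\le hr^2\,\mathbb E_\delta\max_k\|\varphi_k\|^2$, and $|\mathcal E'|_2\lesssim\Omega\sqrt h$. Moreover $|U_L-1|_2\le|S_L|_2\lesssim\Omega$. So the first and third terms of (A11) have expectation $\lesssim\Omega^2\varepsilon$.

For the other two terms, put
$$
\Lambda(x)=\sum_k\lambda_k[\varphi_{k-1}(x)]\le r\Big(h\sum_k[\varphi_{k-1}(x)]^2\Big)^{1/2},
$$
so that $|\Lambda(x)|_2\lesssim\sqrt\varepsilon$. We have
$$
\mathbb E_\delta\|\Delta_k(\varphi_{k-1}-\bar\varphi_{k-1})\|^2=\|\Delta_kT_{\varphi_{k-1}}\|_{S_2}^2\le\|\Delta_k\|_F^2\,[\varphi_{k-1}]^2 .
$$
Hence $\mathbb E_\delta\|E_l''(x)\|^2\le\Lambda(x)^2$, and the fourth term has expectation $\lesssim\Omega^2\varepsilon$.

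For the second term, apply Cauchy–Schwarz along row $\sigma(i)$ of $\Delta_k$, and then over $\sigma$. With (A10), this gives
$$
\mathbb E_\sigma\Big|\big(\Delta_k\mathrm{Cov}_\delta(U_L,\varphi_{k-1})\big)^{\sigma(i)}\Big|\le\Big(N\,\mathbb E_\sigma\sum_j(\Delta_k^{\sigma(i)j})^2\Big)^{1/2}[U_L][\varphi_{k-1}]=\|\Delta_k\|_F\,[U_L][\varphi_{k-1}].
$$
So the second term has expectation at most $\sum_a|\omega_a|\,\mathbb E\big([U_L]\Lambda(x_a)\big)\lesssim\Omega^2\varepsilon$. This proves (A8). ∎

### A1.3 Proof of Corollary 1

Since $R$ is bounded, it suffices to treat the truncated weights for each fixed $r$. Lemma A2, (A1) and Cauchy–Schwarz give
$$
\mathbb E\|\gamma_l(x)-\gamma_{l'}(x')\|^2\lesssim|x-x'|^2+|l-l'|h .
$$
By the formula for $V$ in Section A0.4, the Gaussian process satisfies the same bound.

Partition $[0,1]\times\mathcal X$ into finitely many cells of diameter at most $\theta\le1$. On each cell, replace both processes by their values at one point of the cell. The expected squared error in $L^2(\mu;\mathbb R^m)$ is $\lesssim m(\theta+h)$. It therefore suffices to compare the two laws on a fixed finite grid, and then let $\theta\to0$.

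On such a grid, convolve both laws with $\mathcal N(0,s^2I)$. By Fourier inversion and (A8), the expected uniform distance between the two densities tends to zero. Both laws have bounded expected second moments, so the expected total variation distance between the convolved laws also tends to zero. Convolution moves each law by $O(s)$ in bounded-Lipschitz distance, and we let $s\to0$. ∎

### A1.4 Proof of Theorem 2

**Part 1.** Here $r=0$, $K=1$ and $\gamma=Z$. Let $\mathcal C_l=\mathbb E_\delta[Z_l^1Z_l^2]$ and $u_{l,i}=\mathrm{Cov}_\delta(Z_l^i,\varphi_l)\in\mathbb R^N$. Then
$$
\mathcal C_l-\mathcal C_{l-1}=\tfrac{\sqrt h}2\big((G_lu_{l-1,2})^1+(G_lu_{l-1,1})^2\big)+h\,\mathbb E_\delta\big[(G_l\chi_l)^1(G_l\chi_l)^2\big].
$$
Given $\mathcal F_{l-1}$, the three terms are centred and orthogonal. So $\mathcal C_l$ is a martingale with conditional variances
$$
s_l^2=\tfrac h2\big(\|u_{l-1,1}\|^2+\|u_{l-1,2}\|^2\big)+4h^2[\chi_l]^4 .
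$$
By exchangeability of the neurons, (A3) and Lemma A3, we have $\mathbb E\|u_{l,i}\|^2\le\mathbb E\big([Z_l]^2[\varphi_l]^2\big)\le C\varepsilon^2$. Hence $|\mathcal C_L|_2\le C\varepsilon$.

For a lower bound, apply $T_{\chi_l}$ to the unit vector $2\delta_l-1$. This gives $[\chi_l]^2\ge\frac14\|\bar\varphi_{l-1}\|^2$. Since $\mathbb E\varphi_{l-1}^i\ge\mathbb Ey_{l-1}^i=1$, we get $\mathbb E([\chi_l]^2)\ge1/4$. It follows that $\mathbb Es_l\ge h/2$, and that
$$
\mathbb E\,\mathrm{Var}_\delta\,y_l^1=2h\sum_{k\le l}\mathbb E\|\chi_k\|^2\ge lh/2 .
$$
Write $\phi(y)=y+y_-$, where $0\le y_-\le(y-1)^2$. Keeping only the first coordinate of $u_{l,1}$ and using (A1),
$$
\sqrt N\,\mathbb E\|u_{l,1}\|\ge\mathbb E\,\mathrm{Cov}_\delta(y_l^1,\varphi_l^1)\ge\tfrac12\mathbb E\,\mathrm{Var}_\delta\,y_l^1-\tfrac12\mathbb E(y_l^1-1)^4\ge\tfrac{lh}4-C(lh)^2 .
$$
For large $L$, this shows $\mathbb Es_l\ge c\sqrt{h/N}$ on a fixed positive fraction of the layers. Consequently $\sum_l(\mathbb Es_l)^2\ge c\varepsilon^2$. For bounded $L$, the same inequality follows from $\mathbb Es_l\ge h/2$ alone.

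The $L^1$ and $L^2$ norms of Gaussian polynomials of degree at most two are comparable, with absolute constants (Janson, 1997). Thus $\mathbb E|\mathcal C_l-\mathcal C_{l-1}|\ge c\,\mathbb Es_l$. By Burkholder's (1973) inequality, the $L^{3/2}$ norm of a martingale is comparable to that of its square function. With Jensen's inequality,
$$
|\mathcal C_L|_{3/2}\ge c\Big(\sum_l\big(\mathbb E|\mathcal C_l-\mathcal C_{l-1}|\big)^2\Big)^{1/2}\ge c\varepsilon .
$$
Together with $|\mathcal C_L|_2\le C\varepsilon$, Hölder's inequality gives $\mathbb P(|\mathcal C_L|\ge c\varepsilon)\ge c$ after decreasing $c$.

For two distinct neurons in layer $L$, the frequencies $(t,t)$ and $(t,-t)$ have the same Gaussian term. By exchangeability we may take $\sigma$ to be the identity, and a second-order expansion gives
$$
\liminf_{t\to0}t^{-2}\big(\mathrm{Err}(t,t)+\mathrm{Err}(t,-t)\big)\ge2|\mathcal C_L| .
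$$
This rules out a rate $o(\varepsilon)$ in (1).

**Part 2.** We amplify the first mask variable in two neurons on which ReLU acts linearly, and copy the result to all other neurons. Let
$$
y_0=\sqrt{N/2}\,(1,1,0,\dots,0),\qquad u=\sqrt{N/2}\,(1,-1,0,\dots,0),\qquad v=u+8\pi(1,\dots,1).
$$
Then $\|y_0\|=\|u\|=\langle u,v\rangle=1$ and $\langle u,y_0\rangle=0$. For independent $G_l\sim\nu$, take
$$
W_1=G_1+\tfrac14v\langle y_0,\cdot\rangle,\qquad W_l=G_l+\sqrt h\,(\log L)\,v\langle u,\cdot\rangle\quad(l\ge2).
$$
The shifts are deterministic, so $R\le C\log L$.

We have $y_l=z_l+m_lv$, where $z_l=y_0+\sqrt h\sum_{k\le l}\delta_kG_k\varphi_{k-1}$ and
$$
m_0=0,\qquad m_1=\tfrac14\sqrt h\,\delta_1,\qquad m_l=m_{l-1}+h(\log L)\,\delta_l\langle u,\varphi_{l-1}\rangle\quad(l\ge2).
$$
Let $T$ be the first $l$ with $|m_l|>1/2$, or $L$ if there is none. For a fixed mask, $T$ is a stopping time. Lemma A2 with $r=0$ bounds $\max_{l\le T}\|z_l\|$ in $L^8$. Then (A1) bounds $\max_{l\le T}|z_l^i-y_0^i|$ in $L^8$ for $i=1,2$.

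It follows that $\max_{l\le T}|\langle u,z_l\rangle|=O_P(N^{-1/2})$. It also follows that, with probability tending to one, $y_l^1$ and $y_l^2$ are positive for all $l<T$. On this event, $\langle u,\varphi_l\rangle=m_l+\langle u,z_l\rangle$ for $l<T$. With $\Pi_l=\prod_{k=2}^l(1+h\delta_k\log L)$, solving the linear recursion gives
$$
\max_{1\le l\le T}\big|m_l-\tfrac14\sqrt h\,\delta_1\Pi_l\big|\le\Pi_L\max_{l\le T}|\langle u,z_l\rangle| .
$$
For each $\alpha\in(0,1]$, Chebyshev's inequality gives $\log\Pi_{\lfloor\alpha L\rfloor}=\frac\alpha2\log L+o_P(1)$. The right side above is therefore $O_P(\sqrt{L/N})=o_P(1)$. Since $\Pi_l$ is nondecreasing, we conclude that
$$
\mathbb P(T=L)\to1,\qquad m_L=\tfrac14\delta_1+o_P(1),\qquad h\sum_{l<T}m_l^2=o_P(1).
$$

Let $y^\circ$ be the network with weights $G_l$. Apply Lemma A2 with $r=0$ to $z_{l\wedge T}-y^\circ_{l\wedge T}$, with $g_k=\|v\|\,|m_{k-1}|\mathbf 1_{k\le T}$. By bounded convergence, $\|z_L-y_L^\circ\|=o_P(1)$. Since $\sigma(1)\notin\{1,2\}$ with probability tending to one,
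$$
y_L^{\sigma(1)}=(y_L^\circ)^{\sigma(1)}+2\pi\delta_1+o_P(1).
$$

Centring does not affect $|\psi|$. At $t=1/2$, the term $2\pi\delta_1$ contributes the factor $(-1)^{\delta_1}$. Lemma A2 gives $|D_1y_L^\circ|_2\le C\sqrt h$, so averaging over $\delta_1$ yields $|\psi(1/2)|=o_P(1)$.

At $t=1$, this term contributes the factor $1$. Theorem 1 applied to $y^\circ$ gives $|\psi(1)|=e^{-V_L^\circ/2}+o_P(1)$, with $\mathbb EV_L^\circ\le C$. Hence $|\psi(1)|\ge|\psi(1/2)|+c$ with probability at least $1/2$ for large $L$.

Finally, use these weights with probability $\theta$, and He weights otherwise. By convexity of relative entropy, $R^2\le C\theta\log^2L$. This is at most $\kappa^2\log^2L$ for a small fixed $\theta$, and the event above keeps probability at least $\theta/2$. ∎

### A1.5 Proof of Proposition 2

At initialization $\gamma=Z$, so orthogonality of martingale increments gives $\mathbb E\|\gamma_L\|^2=\mathbb EV_L(x,x)$. For an independent mask $\delta'$,
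$$
\mathbb E\|\gamma_L\|^2=\mathbb E\|y_L(\delta)\|^2-\mathbb E\langle y_L(\delta),y_L(\delta')\rangle .
$$

Fix $L$ and both masks. We use the standard infinite-width recursion (see Hayou et al., 2021). By induction on $l$ and the conditional law of large numbers, the empirical law of the pairs $(y_l^i(\delta),y_l^i(\delta'))$ converges, with its second moments, to a centred Gaussian law. Let $q_l,q_l'$ be its variances and $c_l$ its correlation, with $c_0=1$.

For standard Gaussians $\xi,\xi'$ with correlation $c$, we have $2\,\mathbb E[\phi(\xi)\phi(\xi')]=f(c)$. Therefore
$$
q_l=(1+h\delta_l)q_{l-1},\qquad q_l'=(1+h\delta_l')q_{l-1}',\qquad c_l=\frac{c_{l-1}+h\delta_l\delta_l'f(c_{l-1})}{\sqrt{(1+h\delta_l)(1+h\delta_l')}} .
$$
Lemma A2 provides uniform integrability, so $\mathbb E\|\gamma_L\|^2\to\mathbb E\big[q_L-\sqrt{q_Lq_L'}\,c_L\big]$ as $N\to\infty$.

Now let $L\to\infty$. Both $q_L$ and $q_L'$ tend to $q_0e^{\int p}$ in probability. The increment $c_l-c_{l-1}$ is the sum of $h(p_l^2f(c_{l-1})-p_lc_{l-1})$, a martingale difference of size $O(h)$, and an error $O(h^2)$. Since $f$ is Lipschitz, Doob's inequality and Gronwall's lemma give $c_L\to c(1)$ in probability. Bounded convergence proves the formula for $v[p]$.

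For the last claim, extend $f$ by $f(c)=c$ for $c>1$, which keeps it continuously differentiable. Take $p\equiv\bar p$. The equation for $c$ is autonomous and $c'(0)=-\bar p(1-\bar p)<0$, so $c'<0$ throughout. Also $c(t)\ge e^{-\bar pt}>0$, because $f\ge0$.

Let $\theta(t)=\bar pf(c(t))/c(t)$. Then $c'=-\bar pc\,(1-\theta)$, so $\theta<1$. Since $f(c)-cf'(c)=\sqrt{1-c^2}/\pi$, the ratio $f(c)/c$ is strictly decreasing on $(0,1]$. Hence $\theta$ is strictly increasing in $t$.

The function $c'$ solves the linearized equation, so variation of constants gives
$$
\frac{d}{ds}c(1)\Big|_{s=0}=\int_0^1\frac{c'(1)}{c'(t)}\big(2\bar pf(c(t))-c(t)\big)g(t)\,dt=\frac{|c'(1)|}{\bar p}\int_0^1\frac{2\theta(t)-1}{1-\theta(t)}\,g(t)\,dt .
$$
The factor $(2\theta-1)/(1-\theta)$ is strictly increasing in $t$. The function $g$ is nonincreasing and nonconstant, with mean zero. By Chebyshev's integral inequality, the integral is strictly negative. The factor $e^{\int p}$ does not depend on $s$, so the derivative of $v[\bar p+sg]$ at $s=0$ is strictly positive. ∎
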